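# One hybridization makes maximum pseudolikelihood NP-hard, and SNaQ's branch length constraint makes it inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

SNaQ estimates a level-1 species network from quartet frequencies in gene trees. It scores each candidate topology by fitting branch lengths and inheritance probabilities to a pseudolikelihood. On a tree, this fit is a concave problem. Here, we prove two limits that appear with a single hybridization. First, when cycle size and branch lengths are unrestricted, the fit is NP-hard in the worst case. It remains so when the best topology is given, the gene trees are binary and complete, and the frequencies on $n$ taxa are within $1/n$ of an exact fit. Even locating the optimal branch lengths to within half a coalescent unit is hard. Second, SNaQ fixes one branch length at zero on the 4-node cycles called bad diamonds II. We show that the resulting estimator is statistically inconsistent. On an open set of five-taxon networks, with internal tree edges of about one coalescent unit, it prefers a wrong hybrid node given enough error-free gene trees. With the constraint removed, the correct node is eventually preferred among the four nodes of this cycle.

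---

Methods that infer species networks under incomplete lineage sorting must compare many topologies, and must fit numerical parameters on each. Pseudolikelihood makes this affordable by multiplying the likelihoods of small taxon sets. It was used for species trees in [2], and for networks in [1] with quartets and in [3] with rooted triples. The quartet method of Solís-Lemus and Ané [1], SNaQ, is now a standard tool (see [4] for a review).

Much of the later theory concerns identifiability. Quartet frequencies generically determine a level-1 network up to some features of its small cycles [5], and these features are analyzed in [6]. Such results do not say whether a particular estimator is consistent or can be computed. On the computational side, finding a maximum likelihood tree from sequences is NP-hard [7, 8], as is finding the most likely tree displayed by a network [9]. Both problems involve a choice among exponentially many topologies. On a fixed tree, the sequence likelihood can have several maxima [10]. On the statistical side, the inconsistency results in [11, 12] for summary methods come from unmodeled gene flow or from gene tree error.

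Here, we study the step of SNaQ that fits the parameters of one topology, assuming one hybridization and error-free gene trees. We first show that no polynomial-time algorithm can perform this step on all inputs, unless P = NP. We then show that a constraint imposed on this step in [1], to make parameters identifiable, causes inconsistency even when the model is correct. To our knowledge, neither result was known.

## Models

### Phylogenetic networks

We use the binary semi-directed networks and the coalescent model of [1], with $n$ taxa, one individual per taxon and $h\le1$ hybridizations. Removing the edges of the cycle divides the taxa into *blocks*, one for each node of the cycle. The *hybrid block* descends from the hybrid node.

The parameters $\theta$ are the branch lengths, in coalescent units, and the inheritance probabilities $\gamma$ and $\bar\gamma=1-\gamma$. We optimize over lengths in $[0,\infty]$ and $\gamma\in[0,1]$, so that maxima are attained. By continuity, finite lengths give the same supremum.

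**Pseudolikelihood on a network.** The concordance factor $\mathrm{CF}_q$ is the probability that a gene tree displays the quartet $q$. If $X_q$ of $g$ gene trees display $q$, then
$$\log L(\theta)=\sum_{s}\ \sum_{q\text{ on }s}X_q\log \mathrm{CF}_q(\theta), \tag{1}$$
where $s$ ranges over all 4-taxon sets. When all genes have all taxa, maximizing (1) is the same as minimizing the *deviance*: the sum over $s$ of the Kullback–Leibler divergence from the observed to the expected CFs.

**Quartet CFs with one hybridization.** The following formulas are from [1, S1 Text, Section A.1]. A 4-taxon tree with internal length $d$ has CFs $(1-\frac23e^{-d},\frac13e^{-d},\frac13e^{-d})$.

A 4-taxon set forms a *4-cycle* if it has one taxon $o$ in the hybrid block and taxa $a,b,c$ in three other blocks. List these in their order along the cycle, starting from the hybrid edge with probability $\gamma$. Let $d$ and $d'$ be the distances along the cycle's tree edges from the node of $a$ to that of $b$, and from the node of $b$ to that of $c$. With $z=e^{-d}$ and $z'=e^{-d'}$,
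$$\mathrm{CF}_{ob|ac}=\frac{\gamma z+\bar\gamma z'}3,\qquad
\mathrm{CF}_{oa|bc}=\mathrm{CF}_{ob|ac}+\gamma(1-z),\qquad
\mathrm{CF}_{oc|ab}=\mathrm{CF}_{ob|ac}+\bar\gamma(1-z'). \tag{2}$$
We call $ob|ac$ the *middle quartet*. It has the smallest CF, and (2) implies
$$|2\gamma-1|\le|\mathrm{CF}_{oa|bc}-\mathrm{CF}_{oc|ab}|+3\,\mathrm{CF}_{ob|ac}. \tag{3}$$
On any 4-taxon set that does not form a 4-cycle, two CFs are equal and are at most $(1+\gamma\bar\gamma)/3\le5/12$.

### Network estimation procedure

**Constraints on diamonds.** A *bad diamond II* is a 4-node cycle whose hybrid block has at least two taxa and whose other blocks are single taxa $a,b,c$. Its parameters are not all identifiable. For this reason, [1] fixes at 0 the length $t_{13}$ of the edge just below the hybrid node.

Moving the hybrid node to the node of $b$ gives a *bad diamond I*. That network is reparametrized in [1] with no loss of attainable CFs. By the *SNaQ estimate* we mean an exact maximizer of (1) over the search space of [1], with these conventions and at most $h_m$ hybridizations.

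**The case of trees.** When $h=0$, each term of (1) is a nonnegative multiple of $-d-\log3$ or of $\log(1-\frac23e^{-d})$, where $d$ is a sum of branch lengths. Both functions are concave. Capping all lengths at $T$ loses at most $2gn^4e^{-T}$, and partial derivatives are at most $2gn^4$ in absolute value. Standard convex optimization [13] therefore maximizes (1) on a given tree to additive error $\varepsilon$, in time polynomial in $n$, $g$ and $\log(1/\varepsilon)$.

## Results

### Hardness of fitting one hybridization

**Theorem 1.** *Consider as input a network topology $\mathcal N$ with $h=1$ and a list of binary gene trees, each on all $n$ taxa. Each of the following tasks is NP-hard.*

1. *Compute $\max_\theta\log L(\theta)$ to within an additive error of $n$.*
2. *Compute, each to within $1/2$, the lengths of the cycle's tree edges at some $\theta$ whose log-pseudolikelihood is within $n$ of the maximum.*

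*Both tasks remain NP-hard on inputs with two further properties:*

- *Every observed CF is within $1/n$ of its value on $\mathcal N$ at one common parameter vector.*
- *$\mathcal N$ is the unique topology of maximum pseudolikelihood among networks with $h\le1$.*

*Moreover, for every $m$ there is such an input, of size polynomial in $m$, on which $L$ has at least $2^m$ local maxima with distinct branch lengths on the cycle.*

Since $\mathcal N$ is the best topology, computing the score of the SNaQ estimate for $h_m=1$ is NP-hard too.

The difficulty comes from the middle quartet. By (2), a gene that displays it costs about $\min(d,d')$, so the fit can explain this gene by shortening either of two adjacent paths. Genes that shorten the same edges share the cost of doing so. The best joint choice of paths can then encode a minimum vertex cover. The proof is in S1 Text, Section A.

### Inconsistency on bad diamonds II

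Let $\mathcal N$ have $h=1$, with a bad diamond II as its cycle. We assume that tree edges have lengths in $(0,\infty)$, that hybrid edges have finite lengths, and that $\gamma\in(0,1)$. Gene trees are drawn independently from the coalescent on $\mathcal N$. In the notation of (2), set
$$\alpha=\gamma(1-z),\qquad\beta=\bar\gamma(1-z'),\qquad\rho=\min(\alpha,\beta).$$

**Theorem 2.** *Suppose that one of the following holds.*

*(a) The true length $t_{13}$ exceeds $\log(200n^2/\rho^3)$.*

*(b) $n=5$, $\gamma=1/2$, the cycle's tree edges have length $\log3$, its hybrid edges have length $0$, and $t_{13}\ge\log 3\approx1.1$.*

*Then, with probability 1 and for all large $g$, the bad diamond I with hybrid taxon $b$ scores better than $\mathcal N$ does at any parameters with $t_{13}=0$. In particular, the SNaQ estimate differs from $\mathcal N$ for every $h_m\ge1$. The conclusion also holds in a neighborhood of each parameter vector in (b).*

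The preferred network assigns hybrid ancestry to $b$, which has none, and removes it from the $n-3$ taxa that do. The next result shows that the constraint is responsible.

**Theorem 3.** *Leave $t_{13}$ free, and consider the four networks obtained from $\mathcal N$ by choosing each node of its cycle as the hybrid node. For all parameters satisfying the assumptions above, only $\mathcal N$ can produce the true CFs. With probability 1, it has the highest maximum pseudolikelihood of the four for all large $g$.*

The hybrid node of a 4-node cycle was already known to be generically identifiable when $n\ge5$ [6]. In the case covered here, Theorem 3 needs no exceptional set. Both theorems are proved in S1 Text, Section B.

## Discussion

**Scope of the hardness result.** Theorem 1 shows that a better topology search cannot, by itself, give an efficient exact version of SNaQ. It is a worst-case statement. Our instances are large, their cycle is long, and its fitted edges have lengths of order $\log n$. We do not settle the problem for bounded cycle size, for bounded branch lengths, or for typical samples from the model.

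**Practical consequences.** Fixing a parameter can restore the right number of free parameters and still shrink the set of attainable CFs. Here, $t_{13}=0$ prevents some pairs of lineages from coalescing before they reach the hybrid node, which forces discordance that the data do not contain. Theorem 3 supports leaving $t_{13}$ free when topologies are compared.

The simulations in [1] report frequent misplacement of the hybrid node in a bad diamond II. We have not determined how much of that is due to the constraint. Our results concern the published estimator, rather than any software release. They do not cover the similar constraint that [1] places on triangles.

# S1 Text: Supplementary Material

## A. Proof of Theorem 1

We reduce from minimum vertex cover, which is NP-hard [14]. Let $F$ be a graph on the vertices $1,\dots,m$, and let $\mathrm{vc}$ be the size of a smallest cover. Passing to a limit in which likelihood becomes a combinatorial score is an idea also used in [7, 9]. The discrete problem below resembles minimum entropy orientation [15].

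### A.1 A discrete load problem

**Positions.** Let $\xi_v$ be the binary expansion of $v$ read in base 3. Adding two such numbers produces no carry, so they contain no nontrivial three-term arithmetic progression [16]. Set $\pi_v=2\xi_v+1$ and $P=2\pi_m+2=O(m^2)$.

*Segment* $j$ is the interval $[j-1,j]$, for $1\le j\le P$. Segments $1,2,P-1,P$ are *outer* and the rest are *inner*. The odd integers $b=3,5,\dots,P-3$ are *switches*, and the sets $\{b,b+1\}$ partition the inner segments. There are $2\xi_m\ge2m$ switches.

To an edge $vv'$ of $F$ with $v<v'$ we associate the three switches
$$(\pi_v,\ \pi_{v'},\ 2\pi_{v'}-\pi_v). \tag{4}$$
The third is not equal to any $\pi_{v''}$.

**Conflicts.** A *pair* $(a,c)$ of integers generates the *conflicts* $(a,b,c)$ for all integers $a<b<c$. A conflict has two *sides*: the segments in $[a,b]$ and those in $[b,c]$. It is *balanced* if $b-a=c-b$. Otherwise it has a short side and a long side.

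We use the following list of pairs, where $B$ and $\nu_j$ are defined below.

- **H1:** $B$ copies of $(j-1,j+2)$ for each $1\le j\le P-2$. The short sides of its two conflicts are segment $j$ and segment $j+2$.
- **H2:** $6B$ copies of $(b-1,b+1)$ for each switch $b$. Its only conflict is balanced, with sides segment $b$ and segment $b+1$.
- **L1:** two copies of $(\pi_v,2\pi_{v'}-\pi_v)$ for each edge of $F$. Its only balanced conflict is (4).
- **L2:** $\nu_j$ further copies of $(j-1,j+2)$ for each $1\le j\le P-2$.

Conflicts from H1 and H2 are *heavy*, and the others are *light*.

Let $f_j$ count the unbalanced L1 conflicts whose short side contains segment $j$. Let $\epsilon_j=1$ if $j$ equals some $\pi_v$, and $\epsilon_j=0$ otherwise. Put $Q=m+\sum_jf_j$, $\nu_1=\nu_2=Q$, and
$$\nu_j=2Q+\epsilon_j-f_j-\nu_{j-2}\qquad(3\le j\le P-2).$$
Then $\nu_j-Q$ is an alternating sum of terms $\epsilon_{j'}-f_{j'}$, so $0\le\nu_j\le2Q$. By construction, each inner segment $j$ lies in the short side of exactly $2Q+\epsilon_j$ light unbalanced conflicts.

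Let $J$ be the number of light conflicts, set $B=100PJ^2$, and let $G$ be the total number of pairs. All counts include multiplicity, and all are polynomial in $m$.

**Assignments.** An *assignment* chooses a side of each conflict, with the same choice for all copies of a heavy conflict. It is *regular* if every H1 conflict uses its short side. Its *spin* at switch $b$ is $\sigma_b=+1$ if the H2 conflicts there use segment $b+1$, and $\sigma_b=-1$ otherwise.

The *load* $\lambda_j$ is the number of chosen sides that contain segment $j$. For a number $\kappa\ge e^{100}B$, the *cost* of the assignment is
$$\sum_j\varphi(\lambda_j),\qquad\text{where}\quad\varphi(\lambda)=\lambda+\lambda\log(\kappa/\lambda),\quad\varphi(0)=0.$$
Finally, let
$$\mathrm{val}(\sigma)=\#\{v:\sigma_{\pi_v}=+1\}+2\,\#\{\text{edges whose spins at (4) are nondecreasing}\}.$$

**Lemma 1.** *There is a number $C_0$, computable from $F$ and $\kappa$ to any fixed precision in polynomial time, with the following properties.*

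*(a) An assignment with spins $\sigma$ costs at least $C_0+\mathrm{val}(\sigma)\log4-0.01$. If it is not regular, this bound increases by $1$.*

*(b) For every $\sigma$, some regular assignment with spins $\sigma$ costs at most $C_0+\mathrm{val}(\sigma)\log4$.*

*(c) The minimum of $\mathrm{val}$ is $\mathrm{vc}$. At any minimizer, $\{v:\sigma_{\pi_v}=+1\}$ is a minimum vertex cover.*

*Proof.* Every load is at most $6B+6B+J\le13B$. Write
$$\varphi(\lambda)=\lambda\log(\kappa/B)+B\,\omega(\lambda/B),\qquad\omega(s)=s-s\log s.$$
On $[0,13]$, $\omega$ takes values in $[-21,1]$. Moving the $B$ copies of an H1 conflict from the long side to the short side changes three loads and lowers the total load by $B$. It therefore lowers the cost by at least $(100-66)B\ge1$, and leaves the spins unchanged. So it suffices to treat regular assignments.

In a regular assignment, the heavy conflicts give load $\Lambda_j=B$ to each outer segment. At a switch $b$, they give $(\Lambda_b,\Lambda_{b+1})=(2B,8B)$ if $\sigma_b=+1$, and $(8B,2B)$ otherwise. Thus $\sum_j\varphi(\Lambda_j)$ does not depend on $\sigma$.

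Give segment $j$ the length $y_j^\sigma=\varphi'(\Lambda_j)=\log(\kappa/\Lambda_j)$. With $\bar y=\log(\kappa/4B)>98$, outer segments have length $\bar y+\log4$, and
$$y_b^\sigma=\bar y+\sigma_b\log2,\qquad y_{b+1}^\sigma=\bar y-\sigma_b\log2. \tag{5}$$
Light conflicts add at most $J$ to each load, and $-1/B\le\varphi''<0$ on $[B,\infty)$. By Taylor's theorem, the cost equals
$$\sum_j\varphi(\Lambda_j)+(\text{total length of the chosen light sides})-\delta,\qquad0\le\delta\le\frac{PJ^2}{2B}<0.01.$$

We now minimize the middle term. By (5), a run of $\ell$ consecutive segments has length within $7$ of $\ell\bar y$. Each unbalanced conflict should therefore use its short side. These short sides have total length
$$\text{const}+\sum_{j\text{ inner}}(2Q+\epsilon_j)y_j^\sigma=\text{const}+\#\{v:\sigma_{\pi_v}=+1\}\log4,$$
where the constants do not depend on $\sigma$.

For a balanced light conflict $(a,b,c)$, all three entries are switches. By (5), its shorter side has length
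$$(b-a)\bar y+\min(\sigma_b-\sigma_a,\ \sigma_c-\sigma_b)\log2.$$
The minimum in this expression is $0$ if the three spins are nondecreasing, and $-2$ otherwise. Each edge of $F$ has two such conflicts. Collecting the explicit constants into $C_0$ proves (a) and (b).

For (c), take a cover, give its switches $\pi_v$ spin $+1$, and give all other switches spin $-1$. No edge then has nondecreasing spins, so $\mathrm{val}$ is the size of the cover. Conversely, for any $\sigma$, an edge whose spins decrease somewhere has an endpoint with spin $+1$. Adding one endpoint of every other edge gives a cover of size at most $\mathrm{val}(\sigma)$. The size is strictly smaller if any addition was needed. ∎

### A.2 The network and the gene trees

Set $r=20G(P+2)^3$ and $k=rP$. For a large integer $W\ge k$, set $M=W^4$ and $K=W^9$.

We call a quantity *negligible* if it is at most $p(m)(\log W)/W$ for a fixed polynomial $p$. Taking $W$ to be a sufficiently large polynomial in $m$ makes the finitely many negligible quantities below as small as required.

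**The network.** The cycle of $\mathcal N$ consists of a path with nodes $0,\dots,k$ and a hybrid node joined to both ends. The edge from $i-1$ to $i$ has length $t_i$. Segment $j$ corresponds to the $r$ edges with $r(j-1)<i\le rj$.

The hybrid block has $M$ taxa. The block at node $i$ has $w_i=W$ taxa if $r$ divides $i$, and $w_i=1$ otherwise. Each block carries an arbitrary fixed rooted binary tree. We have $S:=\sum_iw_i\le(P+2)W$ and $n=M+S\le2W^4$.

A 4-taxon set has *type I* if two of its taxa share a block, *type II* if it forms a 4-cycle, and *type III* if it meets four non-hybrid blocks.

**The gene trees.** A rooted binary tree $R$ on $\{0,\dots,k\}$ defines a gene tree: replace each leaf by the tree of its block, then join the root to the tree of the hybrid block. On a type II set, this gene tree pairs the hybrid taxon with the outgroup of the corresponding triple in $R$.

We take $K$ copies of each of the two *combs*
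$$(0,(1,(\cdots,(k-1,k))))\qquad\text{and}\qquad((((0,1),2),\cdots),k).$$
They give the two trees displayed by $\mathcal N$.

We also take one *conflict tree* for each listed pair $(a,c)$. Start with the comb $(0,(1,(\cdots,(rc-2,rc-1))))$ and replace leaf $ra$ by the cherry $(ra,rc)$. Then attach $rc+1,\dots,k$ as successive outgroups.

In this tree, the outgroup of a triple $i_1<i_2<i_3$ is $i_3$ if $i_3>rc$, and $i_1$ if $i_3<rc$. If $i_3=rc$, the outgroup is $i_2$ exactly when $i_1=ra$. So the conflict tree displays the middle quartet exactly on the block triples $(ra,i,rc)$ with $ra<i<rc$.

The input has polynomial size. The combs alone have exactly the CFs of $\mathcal N$ with $\gamma=1/2$ and infinite lengths. Conflict trees form a fraction $G/(2K+G)\le1/n$ of the genes, which gives the required closeness to the model.

### A.3 From pseudolikelihood to loads

Let $n_{\mathrm{II}}$ be the number of type II sets, and define
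$$\Phi(\theta)=\frac{-\log L(\theta)-2Kn_{\mathrm{II}}\log2}{MW^3}.$$
On a type II set, write $\eta=\mathrm{CF}_{ob|ac}$ and $\Delta=\mathrm{CF}_{oa|bc}-\mathrm{CF}_{oc|ab}$. After subtracting $2K\log2$, the combs contribute
$$-K\log\big((1-\eta)^2-\Delta^2\big)\ \ge\ K(2\eta+\Delta^2) \tag{6}$$
to the numerator. Hence $\Phi$ is a sum of nonnegative terms.

For each path edge, let
$$\kappa_i=\frac{K\,w_{i-1}w_i\,(S-w_{i-1}-w_i)}{3W^3},\qquad\text{so that}\quad K/W^2\le\kappa_i\le K.$$
These numbers arise as follows. Sum $K(z+z')/(3MW^3)$ over all type II sets, keeping only those $z$ and $z'$ that span a single edge. The result is $\sum_i\kappa_ie^{-t_i}$.

The geometric mean of the $\kappa_i$ over a segment is the same for all segments. We take it as the $\kappa$ of Lemma 1. It is at least $W^7\ge e^{100}B$.

Let $y_j$ be the mean of the $t_i$ over segment $j$, and set
$$U(y)=\sum_j\kappa e^{-y_j}+\sum_{\text{conflicts }(a,b,c)}\min\Big(\sum_{a<j\le b}y_j,\ \sum_{b<j\le c}y_j\Big).$$

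**Lemma 2.**

*(a) If $\Phi(\theta)\le W$, then $\Phi(\theta)/r\ge U(y)-0.1$.*

*(b) For a regular assignment with loads $\lambda_j$ and cost $C$, there is a $\theta$ with $y_j=\log(\kappa/\lambda_j)$ and $\Phi(\theta)/r\le C+0.1$.*

*Proof.* (a) The blocks $0,r,2r$ give $MW^3$ type II sets with the same CFs. For these, (6) gives $K(2\eta+\Delta^2)\le W$. By (3), $|2\gamma-1|\le3W^{-4}$.

On every type II set, $2\eta\ge(1-|2\gamma-1|)(z+z')/3$. By (6) and the arithmetic–geometric mean inequality, the combs contribute at least
$$(1-3W^{-4})\sum_i\kappa_ie^{-t_i}\ \ge\ (1-3W^{-4})\,r\sum_j\kappa e^{-y_j}$$
to $\Phi$.

Each conflict corresponds to $MW^3$ type II sets on which its conflict tree displays the middle quartet. On each of them, $-\log\eta\ge\min(d,d')$. Dropping all other terms gives $\Phi\ge(1-3W^{-4})\,rU(y)$. Thus $rU(y)\le\Phi+1$, which proves (a).

(b) Take $\gamma=1/2$, and take $t_i=\log(\kappa_i/\lambda_j)$ for each edge $i$ in segment $j$. Make all edges outside the cycle infinite. Since $B\le\lambda_j\le13B$, we have
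$$\zeta:=\max_ie^{-t_i}\le13BW^2/K,\qquad D:=\sum_it_i\le9k\log W.$$
We bound each contribution to $\Phi$.

*Type I sets.* All gene trees display the same quartet, and its CF is $1$. These sets contribute $0$.

*Type III sets.* A comb costs at most $2\zeta$ on each set, and a conflict tree at most $D+\log3$. Their total is at most $S^4\big(4K\zeta+G(D+2)\big)/W^7$, which is negligible.

*Combs on type II sets.* The left side of (6) is $K\big((z+z')/3+O(\zeta^2)\big)$. Any $z$ or $z'$ spanning more than one edge is at most $\zeta^2$. The contribution is therefore
$$\sum_i\kappa_ie^{-t_i}+O(KS^3\zeta^2/W^3)=r\sum_j\lambda_j+\text{negligible}.$$

*Conflict trees on type II sets.* By (2), a middle quartet costs at most $\log6+\min(d,d')$, and any other quartet costs at most $\log6$. There are three parts to add up.

- Since $n_{\mathrm{II}}\le MS^3/6$, the terms $\log6$ contribute at most $G(P+2)^3=r/20$.
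- The terms $\min(d,d')$ whose middle block is a single taxon contribute at most $GkD/W$, which is negligible.
- The remaining terms correspond to the conflicts. Bounding each minimum by the assigned side gives at most $r\sum_j\lambda_j\log(\kappa/\lambda_j)$.

In total, $\Phi\le rC+r/20+1\le r(C+0.1)$. ∎

### A.4 Recovering a vertex cover

Put $C^*=C_0+\mathrm{vc}\log4$. Lemmas 1 and 2(b) give $\min\Phi/r\le C^*+0.1$. Consider any $\theta$ with
$$\Phi(\theta)/r\le C^*+0.2. \tag{7}$$
Since $n\le2W^4$, this includes every $\theta$ whose log-pseudolikelihood is within $n$ of the maximum. The ratio $r(C^*+0.2)/W$ is negligible, so Lemma 2(a) applies and gives $U(y)\le C^*+0.3$.

Assign each conflict to its shorter side under $y$, breaking ties to the left. With the convention $0\cdot\infty=0$,
$$U(y)=\sum_j\big(\lambda_jy_j+\kappa e^{-y_j}\big)\ \ge\ \sum_j\varphi(\lambda_j),$$
because $\varphi(\lambda)$ is the minimum over $y$ of $\lambda y+\kappa e^{-y}$. By Lemma 1, this assignment is regular, its spins satisfy $\mathrm{val}(\sigma)=\mathrm{vc}$, and its cost is at least $C^*-0.01$.

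**Task 1.** We have shown that $C^*-0.11\le\min\Phi/r\le C^*+0.1$. An error of $n$ in $\log L$ changes $\Phi/r$ by less than $0.1$. Consecutive values of $\mathrm{vc}$ change $C^*$ by $\log4$. Solving task 1 therefore determines $\mathrm{vc}$.

**Task 2.** Let $s_j=y_j-\log(\kappa/\lambda_j)$. Then
$$\sum_j\lambda_j\,(e^{-s_j}-1+s_j)=U(y)-\sum_j\varphi(\lambda_j)\le0.31.$$
Every summand is nonnegative and $\lambda_j\ge B\ge800$, so $|s_j|\le0.03$. Also $0\le\log(\lambda_j/\Lambda_j)\le J/B<0.01$. By (5),
$$\sigma_b\,(y_b-y_{b+1})\ge\log4-0.1>1.2\qquad\text{for every switch }b. \tag{8}$$
Errors of $1/2$ in the $t_i$ change $y_b-y_{b+1}$ by at most $1$. Solving task 2 therefore reveals $\sigma$, and hence a minimum vertex cover.

**Local maxima.** Take $F$ with no edges. At least $m$ switches are not of the form $\pi_v$, so at least $2^m$ spin vectors have $\mathrm{val}(\sigma)=0$. By Lemmas 1(b) and 2(b), each is the sign pattern of $(y_b-y_{b+1})_b$ at some point satisfying (7).

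The set defined by (7) is compact. By (8), it splits into disjoint closed parts according to this sign pattern. A minimizer of $\Phi$ on any one part is a local maximizer of $L$. This gives at least $2^m$ local maxima.

### A.5 Optimality of the topology

Suppose that a network $\mathcal N'$ with $h\le1$ scores at least as well as $\mathcal N$. Define $\Phi$ for $\mathcal N'$ by the same formula, keeping the types given by $\mathcal N$. Inequality (6) holds for any probability vector, so all terms remain nonnegative.

The numerator of $\Phi$ is at most $MW^4=K/W$. The comb terms then force every CF of $\mathcal N'$ to be within $0.01$ of the frequencies in the combs. These are $(\frac12,\frac12,0)$ on type II sets and $(1,0,0)$ on all others.

A type II set thus cannot have two equal CFs that are at most $5/12$. It must form a 4-cycle in $\mathcal N'$, with the same quartet having the smallest CF. Taxa from different blocks of $\mathcal N$ therefore lie in different blocks of $\mathcal N'$. The hybrid block of $\mathcal N'$ lies inside one block of $\mathcal N$ and meets every type II set, so it equals the hybrid block of $\mathcal N$.

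By (3), the inheritance probability of $\mathcal N'$ is within $0.025$ of $1/2$. By (2), every CF of a 4-cycle in $\mathcal N'$ is then below $0.7$. If a non-hybrid block of $\mathcal N$ were split in $\mathcal N'$, some type I set would form a 4-cycle. This is impossible, since it has a CF of at least $0.99$.

The two networks therefore have the same blocks. The middle quartets determine the order of the blocks on the cycle. The sets with exactly three taxa in one block determine that block's rooted tree. Hence $\mathcal N'=\mathcal N$, and Theorem 1 is proved. ∎

## B. Proofs of Theorems 2 and 3

### B.1 Quartet CFs on the diamond

By (2), $\alpha$ and $\beta$ are differences of CFs on a set $\{o,a,b,c\}$, and they determine all three CFs of that set. Sets with three or four taxa in the hybrid block do not depend on the cycle.

Choose $o$ and $o'$ on opposite sides of the top node of the hybrid block's tree. Let $\mu_{ac}=3\,\mathrm{CF}_{oa|o'c}=3\,\mathrm{CF}_{oc|o'a}$, and define $\mu_{ab}$ and $\mu_{bc}$ in the same way.

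Put $x=e^{-t_{13}}$. Let $u$ and $v$ be the values of $e^{-t}$ on the hybrid edges with probabilities $\gamma$ and $\bar\gamma$. The formula for Network 1 in [1, S1 Text] gives
$$\begin{aligned}
\mu_{ac}&=x\,[\gamma^2u+\bar\gamma^2v+\gamma\bar\gamma(3-zz')],\\
\mu_{ab}&=x\,[\gamma^2u+\bar\gamma^2vz'+\gamma\bar\gamma(3-z)],\\
\mu_{bc}&=x\,[\gamma^2uz+\bar\gamma^2v+\gamma\bar\gamma(3-z')].
\end{aligned}\tag{9}$$
Each bracket is at most $5/4$. For other pairs in the block, the three values are multiplied by a common factor in $(0,1]$ that depends only on the block's tree.

Now move the hybrid node, and write $x'$ for the value of $e^{-t}$ on the edge leading to the same block. Each CF is then an average over two trees.

If $b$ is the hybrid, any $\alpha,\beta>0$ with $\alpha+\beta<1$ can be attained, and
$$(\mu_{ac},\mu_{ab},\mu_{bc})=x'\,(1,\ 1-\beta,\ 1-\alpha). \tag{10}$$

If $a$ is the hybrid, let $\gamma'$ be the probability of the hybrid edge on the side of the block. Let $p$ and $p'$ be the values of $e^{-t}$ on the cycle edges from the block's node to that of $c$, and from the node of $c$ to that of $b$. Then $\alpha=\gamma'(1-p)$ and $\beta=(1-\gamma')(1-p')$, so
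$$(\mu_{ac},\mu_{ab},\mu_{bc})=x'\,(p+\alpha,\ p+\alpha-\beta p,\ p),\qquad\alpha\le(1-\beta)(1-p). \tag{11}$$
The case of hybrid $c$ is symmetric.

### B.2 Proof of Theorem 2

**An inequality forced by the constraint.** For any parameters on $\mathcal N$, both $\gamma$ and $\bar\gamma$ are at least $\rho$, so $\gamma\bar\gamma\ge\rho(1-\rho)$. Also
$$\gamma\bar\gamma zz'=(\gamma-\alpha)(\bar\gamma-\beta)\le(\gamma-\rho)(\bar\gamma-\rho)=\gamma\bar\gamma-\rho(1-\rho).$$
When $t_{13}=0$, equation (9) therefore gives
$$\mathrm{CF}_{oa|o'c}\ \ge\ \rho(1-\rho). \tag{12}$$

We first compare deviances against the true CFs. Hats denote the values of an arbitrary fit of $\mathcal N$ with $t_{13}=0$, and $\hat\rho\le1/2$ always holds. We use Pinsker's inequality: a divergence is at least twice the squared total variation distance.

**Case (a).** If $\hat\rho\le3\rho/4$, then $\alpha$ or $\beta$ is missed by at least $\rho/4$, so some CF is missed by at least $\rho/8$.

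Otherwise, (12) makes the fitted $\mathrm{CF}_{oa|o'c}$ at least $\frac34\rho(1-\rho)$. Its true value is at most $5x/12\le\frac12\rho(1-\rho)$, so it is missed by at least $\rho/8$. In both cases the deviance is at least $\rho^2/32$.

Compare this with the network with hybrid $b$, using the true $\alpha$, $\beta$ and block tree, and $x'=x$. It fits exactly all sets except those with exactly two taxa in the block. There are at most $3n^2/2$ of these.

On such a set, the true and fitted probabilities of discordance are $\frac23xw\chi$ and $\frac23xw\chi'$. By (9) and (10), $0<w\le1$, $0\le\chi\le5/4$ and $\rho\le\chi'\le1$. The two discordant quartets are equally likely under both networks. Bounding the divergence by the chi-square divergence gives at most
$$\frac{(\frac23xw)^2\,(5/4)^2}{\frac23xw\rho\cdot\frac13}\le\frac{4x}{\rho}.$$
The deviance of this network is thus at most $6n^2x/\rho$, which is less than $\rho^2/32$ by the assumption on $t_{13}$.

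**Case (b).** Here $\alpha=\beta=1/3$ and $x\le1/3$. Equation (9) gives $(\mu_{ac},\mu_{ab},\mu_{bc})=(11x/9,\,x,\,x)$.

The network with hybrid $b$ and $x'=3x/2$ fits four of the five sets exactly. On $\{o,o',a,c\}$, its probability of discordance is $x$ instead of $22x/27$. The resulting divergence is nonnegative, convex in $x$, and zero at $x=0$. It is therefore at most its value at $x=1/3$:
$$\frac{22}{81}\log\frac{22}{27}+\frac{59}{81}\log\frac{59}{54}<0.009.$$

Now consider the constrained fit. If $\hat\rho\le0.225$, then $\alpha$ or $\beta$ is missed by more than $0.108$. The sets $\{o,a,b,c\}$ and $\{o',a,b,c\}$ each have total variation distance above $0.054$, so the deviance exceeds $4(0.054)^2>0.011$.

If $\hat\rho>0.225$, then (12) makes the fitted probability of discordance on $\{o,o',a,c\}$ exceed $0.348$. Its true value is below $0.272$, so the deviance exceeds $2(0.076)^2>0.011$.

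**Conclusion.** In both cases, the lower bound uses only total variation distances. It is therefore stable under small changes in the observed CFs, uniformly over all constrained fits. The competing network has positive CFs, so its deviance is continuous in the observed CFs.

The strict comparison thus holds for all tables near the true one. The strong law of large numbers gives the almost sure statement. Continuity of the true CFs in the parameters gives the statement about neighborhoods. ∎

### B.3 Proof of Theorem 3

Define two functions of the CFs,
$$Y=\frac{\mu_{ac}-\mu_{ab}}\beta,\qquad Z=\frac{\mu_{ac}-\mu_{bc}}\alpha.$$
On $\mathcal N$, equation (9) gives $Y=x(\bar\gamma v+\gamma z)$ and $Z=x(\gamma u+\bar\gamma z')\le x(1-\beta)$. It also gives
$$\mu_{ac}-\gamma Z-\bar\gamma Y=x\gamma\bar\gamma\,(3-z-z'-zz')\ \ge\ 2x\bar\gamma\alpha>0. \tag{13}$$

With hybrid $b$, equation (10) requires $\mu_{ac}=Y=Z$. This contradicts (13).

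With hybrid $a$, equation (11) requires $\mu_{ac}=Y+\alpha Z$ and $Z-Y\ge\alpha Z/(1-\beta)$. If the true CFs satisfy the second condition, then (13) and the identity $1-\beta-\gamma=\bar\gamma z'$ give
$$\mu_{ac}-Y-\alpha Z\ \ge\ \gamma(Z-Y)-\alpha Z+2x\bar\gamma\alpha\ \ge\ -\frac{\alpha\bar\gamma z'Z}{1-\beta}+2x\bar\gamma\alpha\ \ge\ x\bar\gamma\alpha>0.$$
The first condition then fails. Hybrid $c$ is excluded by symmetry.

These arguments allow boundary parameters on the three competing networks. Their sets of attainable CFs are compact, and so lie at a positive distance from the true table. By Pinsker's inequality, their deviances almost surely stay bounded away from $0$ for large $g$. The deviance of $\mathcal N$ at the true parameters tends to $0$. ∎
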